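# A Short Convergence Proof for a Conical Decomposition Algorithm in Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horst and Thoai (1994) minimize a linear function of $(x,y)$ over a compact convex set, subject to a reverse convex constraint on $y$, by combining conical branch and bound in the $y$-space with outer approximation. Their main theorem states that, for exhaustive partitions, every cluster point of the iterates is optimal. We give a short self-contained proof in which the reverse convex constraint is handled by a single norm inequality. Two conventions of the original are made explicit: cuts come from nonzero subgradients of a real-valued convex function, and edges of cones are truncated only sufficiently far away. An example shows that the second cannot be dropped. Another example refutes an extension to partly arbitrary partitions stated in the same article. For these partitions we prove that at least one cluster point is optimal.

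**Key words:** Global optimization, reverse convex constraint, conical branch and bound, outer approximation, exhaustive partition, convergence.

## 1. Introduction

Consider the problem

$$(P)\qquad \min\{c(x,y) : x\in X,\ y\in Y,\ (x,y)\in Z,\ y\in G\}.$$

Here $c$ is linear, $X\subset\mathbb R^p$ and $Y\subset\mathbb R^n$ are polytopes, $Z\subseteq\mathbb R^{p+n}$ is closed and convex, and $G=\mathbb R^n\setminus K$ with $K$ open and convex. We write $w=(x,y)$ and $\Omega=(X\times Y)\cap Z$. The optimal value is denoted by $c^*$, with $c^*=\infty$ if (P) is infeasible.

Problem (P) is a canonical d.c. program whose nonconvexity involves only $y$. Horst and Thoai (1994), cited below as HT, exploit this in an algorithm that branches only in $\mathbb R^n$. Its ingredients are the cuts of Tuy (1964), exhaustive conical partitions (cf. Thoai and Tuy, 1980), and the outer approximations of Kelley (1960) and Veinott (1967). Closely related combinations appear in Muu (1985), Horst, Phong, and Thoai (1990), and Horst, Thoai, and Benson (1991). For concave minimization over a polytope, convergence is also known under certain rules that need not be exhaustive (cf., e.g., Locatelli, 1999; Kuno and Ishihama, 2015).

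The main result of HT, their Theorem 2.2, is the convergence of this algorithm. Their proof obtains feasibility for $\Omega$ from the general theory of outer approximation (Horst, Thoai, and Tuy, 1987). To obtain feasibility for $G$, it projects the iterates radially onto $\partial G$, identifies the limit of the projections, and passes to the limit in halfspaces determined by $n$ coalescing points. It also takes the cones of a convergent subsequence to be nested. This last reduction is not justified, since infinitely many cones of a partition process may have pairwise disjoint interiors.

The proof in this article needs none of these steps. It rests on the observation that, in a suitable $\ell_1$-norm, the $y$-part of an iterate is at least as long as the shortest of the $n$ points defining its halfspace. We follow that one point to the limit. The other ingredients are classical and are written out in full: the pigeonhole argument of Kőnig (1927), and short forms of the arguments of Kelley and Veinott. The second algorithm of HT, whose convergence is quoted there from earlier work, is not considered here.

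Our standing assumptions are as follows.

(i) $\Omega=\{w\in P_1:\phi(w)\le 0\}$, where $P_1\supseteq X\times Y$ is a polytope and $\phi$ is a real-valued convex, hence continuous, function on an open convex set containing $P_1$.

(ii) A point $y^0\in K$ is known. We translate so that $y^0=0$.

(iii) There is an open convex set $B\supseteq Y\cup\{0\}$ that contains none of the truncated points of Section 2.2.

Assumptions (i) and (ii) correspond to (2.13) and (1.1)(ii) of HT. Assumption (iii) gives a precise meaning to their request for a large truncation parameter, and without some such condition the theorem is false (Section 3.1). Their assumption $\operatorname{int}\Omega\ne\emptyset$ is needed for only one of the two kinds of cuts, and their sign restrictions on $X$ and $Y$ are not needed.

Section 2 describes the algorithm and proves its convergence. Section 3 contains two examples, the second of which shows that Theorem 2.3 of HT, on partly arbitrary partitions, fails as stated.

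## 2. The Branch and Bound Algorithm

We first recall the three operations from which HT build the algorithm.

### 2.1. Conical Partitions

A *cone* is the set of nonnegative combinations of a basis of $\mathbb R^n$. A *conical partition* of a set is a finite family of cones with disjoint interiors whose union is that set. The algorithm starts from a conical partition of $\mathbb R^n$ and repeatedly replaces a cone by the members of a conical partition of it, called its *children*.

The process is *exhaustive* if $\bigcap_j D_j$ is a ray from $0$ whenever $D_1,D_2,\dots$ is an infinite sequence of generated cones in which each $D_{j+1}$ is a child of $D_j$. For rules that have this property, and for some that unexpectedly lack it, see Dickinson (2014).

### 2.2. Lower Bounds

Fix $\theta_1>0$. For a cone $C$ with edge vectors $v^1,\dots,v^n$ put

$$z^i=z^i(C)=\min\bigl\{\theta_1,\ \sup\{t: tv^i\in K\}\bigr\}\,v^i\qquad(i=1,\dots,n).$$

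We call $z^i$ *truncated* if $\theta_1$ is smaller than the supremum. Thus (iii) holds, for instance, when the $v^i$ are Euclidean unit vectors and $\theta_1>\max_{y\in Y}|y|$. A point $z^i$ that is not truncated lies in $G$, so in either case

$$tz^i\in K\quad(0\le t<1),\qquad z^i\notin K\cap B. \tag{2.1}$$

Define

$$Q(C)=\Bigl\{\sum_{i=1}^n\lambda_iz^i:\ \lambda\ge0,\ \sum_{i=1}^n\lambda_i\ge1\Bigr\}\subseteq C. \tag{2.2}$$

For a polytope $P\supseteq\Omega$, the linear program (2.6) of HT reads

$$\mu(C,P)=\min\{c(x,y):(x,y)\in P,\ y\in Q(C)\}, \tag{2.3}$$

with value $\infty$ if it is infeasible.

**THEOREM 2.1** (HT). *If $(x,y)$ is feasible for (P) and $y\in C$, then $\mu(C,P)\le c(x,y)$.*

*Proof.* Write $y=\sum\lambda_iz^i$ with $\lambda\ge0$, and let $\sigma=\sum\lambda_i$. If $\sigma<1$, then $y$ is a convex combination of the points $\sigma z^i\in K$, contrary to $y\in G$. Hence $y\in Q(C)$. □

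### 2.3. Approximation by Polytopes

Given a polytope $P_k$ with $\Omega\subseteq P_k\subseteq P_1$ and a point $w^k\in P_1$, the next polytope is formed as follows. If $w^k\in\Omega$, then $P_{k+1}=P_k$. Otherwise

$$P_{k+1}=\{w\in P_k: l_k(w)\le0\},\qquad l_k(w)=\phi(q^k)+\langle s^k,w-q^k\rangle, \tag{2.4}$$

where $s^k\neq0$ is a subgradient of $\phi$ at a point $q^k$ chosen in either of two ways:

(a) $q^k=w^k$;

(b) $q^k=(1-t_k)w^k+t_ka$, with $0<t_k<1$, is the point of $\partial\Omega$ between $w^k$ and a fixed point $a\in\operatorname{int}\Omega$. In this case $\phi(q^k)=0$.

These are the cuts of Kelley and of Veinott, respectively (for their relation, cf. Serrano, Schwarz, and Gleixner, 2020). The condition $s^k\ne0$ only excludes a void cut. It holds automatically in case (a), and also in case (b) if $\phi(a)<0$. Since $l_k\le\phi$, we have $\Omega\subseteq P_{k+1}$.

### 2.4. The Algorithm and Its Convergence

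The program (2.3) is solved once for each cone $C$, when $C$ is created. We store its value $\mu(C)$ and, if this is finite, an arbitrary optimal solution $w(C)$. The number $\gamma$ is the least value of $c$ at the feasible points found so far, or $\infty$ if there are none. It enters only the stopping test, so the way these points are found does not matter here.

**ALGORITHM 1** (HT).

*Initialization.* Choose a conical partition $\mathcal C$ of $\mathbb R^n$ and solve (2.3) with $P=P_1$ for each of its members.

*Iteration $k=1,2,\dots$*

1. Select $C_k\in\mathcal C$ with the least value $\mu(C_k)$. If $\mu(C_k)\ge\gamma$, stop.
2. Put $w^k=(x^k,y^k)=w(C_k)$ and form $P_{k+1}$ as in Section 2.3.
3. Partition $C_k$ and replace it in $\mathcal C$ by its children. Solve (2.3) with $P=P_{k+1}$ for each child, and update $\gamma$.

The family $\mathcal C$ always covers $\mathbb R^n$, so Theorem 2.1 gives

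$$\mu(C_k)\le c^*\qquad\text{for every }k. \tag{2.5}$$

In particular, $\gamma=c^*$ if the algorithm stops. The main theorem deals with the other case.

**THEOREM 2.2.** *Assume (i)–(iii). If Algorithm 1 does not stop and its partition process is exhaustive, then each cluster point of $\{w^k\}$ solves Problem (P).*

*Proof.* Let $w^k\to w^*=(x^*,y^*)$ along an infinite index set $J$. Since $c(w^k)=\mu(C_k)\le c^*$, it suffices to show that $w^*$ is feasible.

*Step 1: $w^*\in\Omega$.* Only finitely many cones are created before a given iteration $j$, and each is selected at most once. Hence $w^k\in P_j$ for all large $k$. It follows that $w^*$ lies in every $P_j$, so $l_k(w^*)\le0$ for every cut $l_k$.

If $w^k\in\Omega$ for infinitely many $k\in J$, we are done. Otherwise we may assume that cuts of the same kind are made for all $k\in J$. In case (a), for large $k\in J$,

$$2\phi(w^k)=2l_k(w^k)=l_k(w^*)+l_k(2w^k-w^*)\le\phi(2w^k-w^*).$$

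In the limit $2\phi(w^*)\le\phi(w^*)$, so $w^*\in\Omega$.

In case (b), let $\Omega$ contain the ball of radius $\rho>0$ about $a$. Since $l_k\le0$ on this ball and at $w^*$, we have $l_k(a)\le-\rho|s^k|$ and $l_k(w^k)\le|s^k|\,|w^k-w^*|$. Therefore

$$0=l_k(q^k)=(1-t_k)\,l_k(w^k)+t_k\,l_k(a)\le|s^k|\,\bigl(|w^k-w^*|-\rho t_k\bigr).$$

Thus $t_k\to0$, and $w^*=\lim q^k\in\Omega$.

*Step 2: $y^*\in G$.* Some initial cone $D_1$ has infinitely many descendants $C_k$ with $k\in J$. So does one of its children $D_2$, then a child $D_3$ of $D_2$, and so on. By exhaustiveness, $\Gamma=\bigcap_jD_j$ is a ray. Replace $J$ by a subsequence $k_1<k_2<\cdots$ with $C_{k_j}\subseteq D_j$.

Let $\|\cdot\|$ be the $\ell_1$-norm with respect to a basis that generates $D_1$. This norm is additive on $D_1$. For $k\in J$, let $u^k$ be a shortest one among $z^1(C_k),\dots,z^n(C_k)$. Writing $y^k\in Q(C_k)$ as in (2.2), we get

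$$\|y^k\|=\sum_{i=1}^n\lambda_i\,\|z^i(C_k)\|\ \ge\ \|u^k\|. \tag{2.6}$$

Hence $\{u^k\}_{k\in J}$ has a cluster point $u^*$ with $\|u^*\|\le\|y^*\|$. Both $u^*$ and $y^*$ lie in every $D_j$, hence on $\Gamma$, and so $u^*\in[0,y^*]$.

By (2.1), $u^*$ is outside the open set $K\cap B$. This set is convex and contains $0$, so $y^*$ is outside it as well. But $y^*\in Y\subseteq B$ by Step 1. Therefore $y^*\notin K$. □

**REMARK.** The iterates lie in the compact set $P_1$, so cluster points exist. Under the hypotheses of Theorem 2.2 it follows that (P) is feasible and $\mu(C_k)\to c^*$. Note also that (2.5) and Step 1 hold for every partition process.

HT also consider the following *mixed rule*: if $y^k\in G$, partition $C_k$ arbitrarily, and otherwise use a fixed exhaustive rule. By an exhaustive rule we mean one that, used alone, generates an exhaustive process from any cone. (HT phrase the test in terms of the radial projection of $y^k$. For $\theta_1>1$ their test is equivalent to $y^k\in G$.) Their Theorem 2.3 asserts that all cluster points are still optimal. Section 3.2 disproves this, but the following weaker statement holds.

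**THEOREM 2.3.** *Assume (i)–(iii). If Algorithm 1 uses the mixed rule and does not stop, then at least one cluster point of $\{w^k\}$ solves Problem (P).*

*Proof.* Suppose that $y^k\in G$ for infinitely many $k$. Every cluster point of these iterates is feasible, by Step 1 and the closedness of $G$, and hence optimal by (2.5). In the opposite case only the exhaustive rule is used from some iteration on, and Theorem 2.2 applies. □

## 3. Illustrative Examples

The two examples concern the hypotheses of Theorem 2.2 and play no part in its proof. In both, $p=1$, $y^0=0$, $P_1=X\times Y$, $\operatorname{int}\Omega\ne\emptyset$, and the $v^i$ are Euclidean unit vectors.

### 3.1. Early Truncation

For any given $\theta_1\ge2$, take $n=2$ and

$$X=[0,1],\quad Y=[\theta_1,3\theta_1]^2,\quad Z=\mathbb R^3,\quad K=(-2\theta_1,2\theta_1)^2,\quad c(x,y)=x+y_1+y_2.$$

Every $z^i$ is truncated and has length $\theta_1$. The point $\bar y=(\theta_1,\theta_1)$ is longer, so by the triangle inequality $\bar y\in Q(C)$ whenever $\bar y\in C$.

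Since $(0,\bar y)$ is the unique minimizer of $c$ on $P_1=\Omega$, every iterate equals $(0,\bar y)$. Its value $2\theta_1$ is below $c^*=3\theta_1$. Thus, for every partition process, the algorithm never stops and its only cluster point is infeasible. Assumption (iii) therefore cannot be omitted.

### 3.2. The Mixed Rule

Take $n=3$ and

$$X=[0,2],\quad Y=[0,1]\times[0,\tfrac12]\times[0,1],\quad K=(-1,1)^3,\quad c(x,y)=-x,$$

with $\phi(x,y)=x^2-1$ and $Z=\{\phi\le0\}$. Then $c^*=-1$. We use cuts of kind (a) and any $\theta_1\ge2$, so that no point is truncated.

The cut at a point with $x=\xi>1$ is $x\le\frac12(\xi+1/\xi)$, and this bound again exceeds $1$. By induction, $P_k=[0,b_k]\times Y$ with $b_k>1$, and the solution set of (2.3) for $P=P_k$ is

$$\{b_k\}\times\bigl(Y\cap Q(C)\bigr). \tag{3.1}$$

Every finite lower bound is therefore less than $c^*$. By (2.5), $\mu(C_k)$ is finite, so the algorithm never stops. Step 1 gives $x^k\to1$, that is, $\mu(C_k)\to-1$. Consequently every generated cone with a finite lower bound is eventually selected.

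Let $e^1,e^2,e^3$ be the coordinate vectors. Put $d^0=e^3$ and $d^j=e^1+2^{-j}e^3$ for $j\ge1$, and define

$$A_j=\operatorname{cone}(e^1,e^2,d^j),\qquad T_j=\operatorname{cone}(d^{j+1},e^2,d^j)\qquad(j\ge0).$$

Since $d^{j+1}$ is a positive combination of $e^1$ and $d^j$, the pair $\{A_{j+1},T_j\}$ is a conical partition of $A_j$. The listed generators lie on $\partial K$, so they are the points $z^i$ of these cones. By (3.1) we may choose the stored solutions to have the $y$-parts

$$y(A_j)=e^1\in G,\qquad y(T_j)=\tfrac12(e^2+d^j).$$

These choices are even vertex solutions of the linear programs.

Start from a partition containing $A_0=\mathbb R^3_+$, for instance the four cones generated by triples from $e^1,e^2,e^3,-(e^1+e^2+e^3)$. When $A_j$ is selected, the mixed rule allows us to divide it into $A_{j+1}$ and $T_j$. Divide all other selected cones by the exhaustive rule.

Every $T_j$ is then created and eventually selected, so $\bigl(1,(\tfrac12,\tfrac12,0)\bigr)$ is a cluster point of the iterates. It is infeasible, because $(\tfrac12,\tfrac12,0)\in K$. The cones $T_j$ that produce this cluster point have pairwise disjoint interiors, which is the situation that the reduction to nested cones overlooks.

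## References

Dickinson, P. J. C. (2014), On the Exhaustivity of Simplicial Partitioning, *J. Global Optimization* **58**, 189–203.

Horst, R., Phong, T. Q., and Thoai, N. V. (1990), On Solving General Reverse Convex Programming Problems by a Sequence of Linear Programs and Line Searches, *Annals of Oper. Res.* **25**, 1–18.

Horst, R. and Thoai, N. V. (1994), Constraint Decomposition Algorithms in Global Optimization, *J. Global Optimization* **5**, 333–348.

Horst, R., Thoai, N. V., and Benson, H. P. (1991), Concave Minimization via Conical Partitions and Polyhedral Outer Approximation, *Mathematical Programming* **50**, 259–274.

Horst, R., Thoai, N. V., and Tuy, H. (1987), Outer Approximation by Polyhedral Convex Sets, *Oper. Res. Spektrum* **9**, 153–159.

Kelley, J. E. (1960), The Cutting-Plane Method for Solving Convex Programs, *J. Soc. Indust. Appl. Math.* **8**, 703–712.

Kőnig, D. (1927), Über eine Schlussweise aus dem Endlichen ins Unendliche, *Acta Sci. Math. (Szeged)* **3**, 121–130.

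Kuno, T. and Ishihama, T. (2015), A Convergent Conical Algorithm with ω-Bisection for Concave Minimization, *J. Global Optimization* **61**, 203–220.

Locatelli, M. (1999), Finiteness of Conical Algorithms with ω-Subdivisions, *Mathematical Programming* **85**, 593–616.

Muu, L. D. (1985), A Convergent Algorithm for Solving Linear Programs with an Additional Reverse Convex Constraint, *Kybernetika* **21**, 428–435.

Serrano, F., Schwarz, R., and Gleixner, A. (2020), On the Relation between the Extended Supporting Hyperplane Algorithm and Kelley's Cutting Plane Algorithm, *J. Global Optimization* **78**, 161–179; arXiv:1905.08157.

Thoai, N. V. and Tuy, H. (1980), Convergent Algorithms for Minimizing a Concave Function, *Mathematics of Oper. Res.* **5**, 556–566.

Tuy, H. (1964), Concave Programming under Linear Constraints, *Soviet Mathematics* **5**, 1437–1440.

Veinott, A. F. (1967), The Supporting Hyperplane Method for Unimodal Programming, *Operations Research* **15**, 147–152.
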